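# Sharp Thresholds for Joint Object Matching via Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint object matching asks for consistent correspondences among $n$ objects, each showing a fraction $p_{\rm set}$ of a universe of $m$ elements. A fraction $p_{\rm obs}$ of the pairwise maps is observed, and most of these may be outliers. Chen, Guibas and Huang proved that their semidefinite program, MatchLift, is exact when the fraction of correct maps exceeds a constant times $\log^2(mn)/(\sqrt{np_{\rm obs}}\,p_{\rm set}^2)$.

This paper determines the threshold of MatchLift in the same model, where outliers are only assumed to be independent with uniform mean. Put $K=np_{\rm set}$ and $d=Kp_{\rm obs}$. For $m$ at most polynomial in $K$ and $p_{\rm set}$ bounded away from one, the threshold has order
$$\frac1{\sqrt d}+\sqrt{\frac{\log K}{md}}+\frac{\log K}{d}.$$
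The lower bound holds for every outlier law and every regularization parameter. The rate is minimax optimal among all algorithms when $m=O(\log K)$ or $d=O(\log^2K)$. We also find the exact leading constant in three regimes. It is set by single points when $m\ll\log K$. The threshold is $2/\sqrt d$ when $\log K\ll m\ll K/\log K$ and $d\gg\log^2K$. For $m\gg K\log K$, the constant $2$ is replaced by an explicit step function of $\log d/\log K$.

## 1 Introduction

Maps computed between two images or two shapes at a time are often wrong. In a large collection such errors can be repaired, because correct maps must agree around every cycle. Chen, Guibas and Huang [1] turned this principle into a semidefinite program, MatchLift, that allows each object to contain a different subset of the elements. Their main theorem gives exact recovery when the fraction of correct input maps satisfies
$$p_{\rm true}\ \ge\ \frac{c_0\log^2(mn)}{\sqrt{np_{\rm obs}}\;p_{\rm set}^2}.\tag{1}$$
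Later work obtained better conditions when all objects contain the same elements. To our knowledge, (1) has not been improved in the general model. It leaves three questions open.

1. **The Cost of Partial Similarity.** Condition (1) is vacuous when $p_{\rm set}<n^{-1/4}$. How small can the objects be?
2. **The Role of the Universe Size.** Condition (1) worsens as $m$ grows, although a larger universe spreads the outliers more thinly. What is the true dependence on $m$?
3. **The Limit of the Relaxation.** Where exactly does MatchLift stop being exact?

### 1.1 Contributions

1. **Recovery.** We replace (1) by an explicit non-asymptotic condition, for the same program and the same model. The required $p_{\rm true}$ drops by a factor of order at least $(\log(mn)/p_{\rm set})^{3/2}$. For $m\gtrsim\log K$ and $d\gtrsim\log^2(mK)$, no logarithm remains.
2. **Lower Bounds.** The new condition is necessary for MatchLift in order of magnitude. For small universes or sparse inputs, no algorithm does better over the whole model.
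3. **Exact Constants.** We locate the phase transition up to a factor $1+o(1)$ in three regimes. Its location does not depend on the outlier law.

### 1.2 Prior Art

- **Object Matching.** The semidefinite approach originates with Huang and Guibas [2]. Linear programs [3] and spectral methods [4, 5] have since been analyzed under full similarity. Huroyan and Lerman [6] treat projected power iterations, including outliers with uniform mean. For cyclic shifts and fixed $m$, Chen and Candès [7] found the sharp threshold, and Cifuentes and Li [8] prove optimality of a semidefinite relaxation. Cycle-based methods [9, 10] are analyzed under uniform or adversarial corruption.

- **Graph Clustering.** In the stochastic block model, semidefinite programs attain the exact recovery threshold for a bounded number of communities [11, 12] and for $o(\log n)$ communities [13]. With more communities they meet a spectral barrier [14, 15]. Guo, Fang and Lu [16] locate the tightness boundary for logarithmically many communities. These results suggest the form of ours. They assume independent edges, whereas the entries of one input map may be dependent in an arbitrary way.

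- **Techniques.** Like Fei and Chen [17], we compare objective values directly and build no dual certificate. Our norm bound adapts the moment comparison of [18, 19] and its extension to lifts by Bandeira and Ding [20]. The constant $2$ is familiar from Montanari and Sen [21]. Building feasible points from non-backtracking polynomials and quadrature is an idea of Banks, Kleinberg and Moore [22]. We also use self-avoiding walks [23], color coding [24], extremal polynomials of Levenshtein's type [25], and a Hellinger-distance converse in the manner of [26].

### 1.3 Organization

Sections 2 and 3 recall the problem and the program. Section 4 states the theorems, and Section 5 lists what remains open. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Terminology

An *object* is a set $\mathcal S_i\subseteq[m]$, where $1\le i\le n$ and $m\ge2$. A *point* is a pair $v=(i,s)$ with $s\in\mathcal S_i$. Its label $s(v)=s$ is hidden. The *cluster* $C_s$ consists of the points with label $s$. We write $n_s=|C_s|$ and $N=\sum_sn_s$. A *partial permutation* is a 0-1 matrix with at most one $1$ in each row and column.

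### 2.2 Joint Matching in Matrix Form

Matrices are indexed by points and divided into blocks by objects. Subscripts $u,v$ refer to entries, and subscripts $i,j$ to blocks. The ground truth has $X^{\rm gt}_{uv}=1$ if $s(u)=s(v)$, and $0$ otherwise. The input is a symmetric matrix $A$ whose block $A_{ij}$ is the partial permutation reported for the pair $(i,j)$. Diagonal and unobserved blocks of $A$ are zero.

We write $J$ for an all-ones matrix, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

## 3 Methodology

The program of [1] is
$$\text{(MatchLift)}\qquad\text{maximize }\ \langle A-\lambda J,X\rangle\quad\text{subject to}\quad X_{ii}=I,\quad X\ge0,\quad \begin{bmatrix}m&\mathbf 1^\top\\ \mathbf 1&X\end{bmatrix}\succeq0 .$$
The last constraint is equivalent to $X\succeq J/m$. We leave the program unchanged. Its two inputs $m$ and $\lambda$ are discussed in Theorem 1 and Remark 1.

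## 4 Theoretical Guarantees: Exact Recovery

### 4.1 Randomized Model

We use the model of [1]. Each $s\in[m]$ belongs to each $\mathcal S_i$ independently with probability $p_{\rm set}$. Given the sets, the blocks $A_{ij}$ with $i<j$ are independent and are generated as follows.

- The block is observed with probability $p_{\rm obs}$.
- An observed block equals $X^{\rm gt}_{ij}$ with probability $p=p_{\rm true}$.
- Otherwise it is an *outlier*: a random partial permutation with mean $J/m$.

The outlier law is otherwise arbitrary. It may depend on $(i,j)$ and on the sets. An algorithm sees the points of each object in an independent, uniformly random order. Put
$$K=np_{\rm set},\qquad d=Kp_{\rm obs},\qquad q=\frac{1-p}{m}.$$
Thus $K$ is the typical cluster size, and $d$ is the typical number of matches reported for a point.

### 4.2 Main Theorems: Optimal Matching

For $L\ge\max\{1,\log(mK)\}$ define
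$$p^\star=\frac2{\sqrt d}+2\sqrt{\Big(q+\frac2{\sqrt d}\Big)\frac Ld}+\frac Ld\ \asymp\ \frac1{\sqrt d}+\sqrt{\frac{qL}{d}}+\frac Ld .\tag{2}$$

**Theorem 1 (Exact Matching).** *For every $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. Suppose that $K\ge CL$ and $p\ge(1+\varepsilon)p^\star$. With probability at least $1-Ce^{-cL}$, the matrix $X^{\rm gt}$ is the unique solution of MatchLift for all $\lambda$ in the range*
$$p_{\rm obs}(q+p^\star)\ \le\ \lambda\ \le\ p_{\rm obs}\big(q+c\,p\sqrt{K/L}\big).\tag{3}$$
*On the same event, exactly $m$ eigenvalues of $A$ exceed $(1+\varepsilon/2)(2\sqrt d+L)$.*

**Remark 1.** The choice of $\lambda$ does not require knowledge of $p$. Let $p^\circ$ be $p^\star$ with $1/m$ in place of $q$, and put
$$\lambda_0=p_{\rm obs}(1/m+2p^\circ).$$
Since $p^\star\le p^\circ\le2p^\star+p$, this value satisfies (3) whenever $p\ge p^\star/3$ and $K/L$ is large.

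The remaining results are asymptotic. In them
$$K\to\infty,\qquad m\le K^{O(1)},\qquad L=\log(mK),$$
and "w.h.p." means with probability tending to one. We say that MatchLift *succeeds* if w.h.p. $X^{\rm gt}$ is its unique solution at $\lambda=\lambda_0$. It *fails* if w.h.p. there is no $\lambda\ge0$ for which $X^{\rm gt}$ is its unique solution. In both cases it is given the true $m$. Define
$$p_{\rm loc}=2\sqrt{\frac{\nu\log K}d}+\frac{\log K}d,\qquad \nu=q\big(1-qp_{\rm obs}(1-p_{\rm set})\big)\in[q/2,\,q].$$

**Theorem 2 (Lower Bounds).**

*(a) There is an outlier law under which, if $p\le p_{\rm loc}/50$, every estimator of $X^{\rm gt}$ is wrong w.h.p.*

*(b) Let $p_{\rm set}$ be bounded away from $1$. Under every outlier law, MatchLift fails if $p\le(1-\varepsilon)p_{\rm loc}$ for a fixed $\varepsilon>0$. It also fails if $p=o(p^\star)$.*

To state the exact constants, let $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$. These are the Chebyshev polynomials $U_j(2\cos\phi)=\sin((j+1)\phi)/\sin\phi$. For $\ell\ge1$ let $\theta_\ell$ be the largest zero of $\Omega_\ell$, where
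$$\Omega_{2k}=U_{k+1},\qquad \Omega_{2k+1}=(k+2)U_{k+2}+(k+3)U_{k+1}.$$
Thus $\theta_1=\frac12$, $\theta_2=1$, $\theta_3=\frac{1+\sqrt7}3$, $\theta_4=\sqrt2$, and $\theta_\ell\to2$.

Call $p_c$ a *sharp threshold* if, for every fixed $\varepsilon>0$ and every outlier law, MatchLift succeeds when $p\ge(1+\varepsilon)p_c$ and fails when $p\le(1-\varepsilon)p_c$.

**Theorem 3 (Sharp Thresholds).** *Let $p_{\rm set}$ be bounded away from $1$. The following are sharp thresholds.*

*(a) $p_c=p_{\rm loc}$, if $m\ll\log K$, or if $m=K^{o(1)}$ and $d\ll\log^2K$.*

*(b) $p_c=2/\sqrt d$, if $m\gg\log K$, $d\gg\log^2K$, and either $m\ll K/\log K$ or $d=K^{o(1)}$.*

*(c) $p_c=\theta_\ell/\sqrt d$, if $m\gg K\log K$ and $K^{2/(\ell+1)}\log^2K\ll d\ll K^{2/\ell}$ for a fixed integer $\ell\ge2$.*

*Parts (b) and (c) also hold for $p_{\rm set}=1$.*

These theorems have three consequences.

1. **Partial Similarity Costs as Much as Missing Maps.** Apart from logarithms, $p_{\rm set}$ and $p_{\rm obs}$ enter (2) only through their product. For constant $p$ and $p_{\rm obs}$, it suffices that $p_{\rm set}\gtrsim\log(mn)/n$.

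2. **Minimax Optimality.** If $m=O(\log K)$ or $d=O(\log^2K)$, Theorems 1 and 2(a) match up to a constant factor. For $p_{\rm set}=1$, fixed $m$ and $d\gg\log n$, the condition of Theorem 1 becomes $p\ge(2+\varepsilon)\sqrt{\log n/(md)}$. By [7, Theorem 2], no algorithm improves this constant for cyclic-shift outliers.

3. **Nonnegativity Lowers the Threshold for Large Universes.** In regime (b), the signal $dp$ must exceed $2\sqrt d$, the norm of the noise. In regime (c), the constraint $X\ge0$ keeps the solution from following long walks in the noise, and a smaller signal suffices.

### 4.3 Comparison with Prior Approaches

The table lists sufficient conditions for exact recovery, up to constants. Except in the first row, $L=\log(mK)$.

| Result | Setting | Condition |
|---|---|---|
| Chen, Guibas, Huang [1] | Section 4.1 | $p\gtrsim\log^2(mn)/(p_{\rm set}^{3/2}\sqrt d)$ |
| Ling [5] | $p_{\rm set}=p_{\rm obs}=1$, uniform outliers | $p\gtrsim\sqrt{L/d}$ |
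| Huroyan, Lerman [6] | $p_{\rm set}=1$ | $p\gg\sqrt{m/d}$ and $p\gtrsim\sqrt{L/(md)}+L/d$ |
| Theorem 1 | Section 4.1 | $p\gtrsim1/\sqrt d+\sqrt{L/(md)}+L/d$ |

The results of [6] extend to objects with a common support, but give no end-to-end guarantee when the supports vary. Chen and Candès [7] reach the order $1/\sqrt d$ for large $m$ when every map is a full cyclic shift. Taking $L$ to be a large multiple of $\log(mn)$ in Theorem 1 recovers the main theorem of [1], including its range of $\lambda$ and its failure probability.

## 5 Conclusions

Two obstructions determine when MatchLift is exact. One is a single point that prefers another cluster. The other is a fractional solution built from walks in the outlier graph. The leading constant remains open outside the regimes of Theorem 3, for instance when $m\asymp\log K$, when $m\asymp K$, and at the jumps of the step function. For $m\gg\log K$ and $d\gg\log^2K$, our matching lower bound concerns MatchLift only, and other algorithms may do better.

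## Appendix A. Proof of Theorem 1

### A.1 Preliminaries and Notations

Put
$$\kappa=3\sqrt{L/K},\quad b=p_{\rm obs}q,\quad\rho=p_{\rm obs}p,\quad\alpha=dq,\quad\beta=d(p+q),\quad g=dp^\star/3 .$$
By Chernoff's bound, with probability at least $1-2e^{-L}$,
$$|n_s-K|\le\kappa K\quad\text{for all }s.\tag{4}$$
Except in Section B.1, we condition on sets that satisfy (4) and discard empty objects. Then $N\le2e^L$. By enlarging $C$ in Theorem 1, we may assume that $L$ is large and $\kappa$ is small.

Let $W=A-\mathbb EA$. Off the diagonal blocks, $\mathbb EA$ equals $\rho X^{\rm gt}+bJ$. Its row sums are therefore at most $(1+\kappa)d$. For feasible $X$, the difference $H=X-X^{\rm gt}$ has zero diagonal blocks. Hence, with $\mu=\lambda-b$,
$$\langle A-\lambda J,H\rangle=\langle W,H\rangle+\rho\langle X^{\rm gt},H\rangle-\mu\langle J,H\rangle.\tag{5}$$

Let $P$ be the orthogonal projection onto the span of the cluster indicators, and let $Q=I-P$. For a parameter $\eta\in(0,1/100]$ define
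$$\xi_{vt}=\sum_{u\in C_t}W_{vu},\qquad a_v=\Big(\max_{t\ne s(v)}\xi_{vt}-\eta g\Big)_+,\qquad\gamma_v=a_v-\xi_{v,s(v)},\qquad\gamma=\max_v\gamma_v .$$

**Lemma 1.** *Let $L\ge1$, and let $G$ be a symmetric block matrix of order $N\le2e^L$. Suppose that its diagonal blocks vanish, its blocks above the diagonal are independent partial permutations, and the row sums of $\mathbb EG$ are at most $\bar d$. Let $\chi_{ij}=\chi_{ji}$ be independent, uniform on $\{0,2\}$, and independent of $G$. Put $\tilde G_{ij}=G_{ij}-\chi_{ij}\mathbb EG_{ij}$. For all $\delta,\tau>0$, each of $\|G-\mathbb EG\|$ and $\|\tilde G\|$ is at most*
$$(2+\delta)\sqrt{\bar d}+C_{\delta,\tau}\sqrt L$$
*with probability at least $1-e^{-\tau L}$.*

*Proof.* See Appendix D.1. ∎

**Lemma 2.** *There are $C,c>0$, depending only on $\eta$, such that the following holds if $d\ge1$, $L\ge C$ and $K\ge CL$. With probability at least $1-Ce^{-cL}$,*
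$$\|W\|\le2\sqrt d+\eta g,\qquad\|PWP\|\le\eta\sqrt d/3,\qquad\|a\|_2\le\eta g\sqrt K,\tag{6}$$
*and moreover $a=0$ if $m>L^4$.*

*Proof.* See Appendix D.2. ∎

### A.2 Optimality and Uniqueness Condition

**Lemma 3.** *Assume (4), (6), $\kappa\le\eta$, $g\le dp$, and $g\le\mu K\le\eta\,dp/\kappa$. Suppose that $W\preceq\omega I+E$ for a symmetric $E$ with $\|E\|_\infty\le\eta g/K$. If*
$$\omega+\gamma\le(1-60\eta)\,dp,$$
*then $X^{\rm gt}$ is the unique solution of MatchLift.*

*Proof.* See Appendix D.3. ∎

### A.3 Verification of the Condition

For $c\le\eta/3$, the range (3) gives the hypothesis on $\mu$. Take $E=0$ and $\omega=2\sqrt d+\eta g$, and put $z=2\sqrt d+62\eta\,dp$. By Lemmas 2 and 3, it suffices to show that $\gamma\le(1+\kappa)(dp-z)$.

Let $L'=(1+\varepsilon/2)L$, so that $L'\le dp$. If $\eta$ is small in terms of $\varepsilon$, then
$$z+2\sqrt{(\alpha+z)L'}+L'\le(1+\varepsilon/2)\,dp^\star+\big(62\eta+2\sqrt{62\eta}\big)dp\le dp .$$
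Equivalently, $\sqrt\beta-\sqrt{\alpha+z}\ge\sqrt{L'}$.

Fix $v\in C_s$ and $t\ne s$. Each other object matches $v$ to at most one point, and different objects do so independently. With $\psi(x)=e^x-1-x$, the inequality $\log(1+y)\le y$ therefore gives
$$\log\mathbb Ee^{x(\xi_{vt}-\xi_{vs})}\le(1+\kappa)\big(\alpha\psi(x)+\beta\psi(-x)\big).$$
The same bound holds for $\log\mathbb Ee^{-x\xi_{vs}}$. Choose $x>0$ with $e^{2x}=\beta/(\alpha+z)$. Since $dp=\beta-\alpha$ and $x\le e^x-1$,
$$x(dp-z)-\alpha\psi(x)-\beta\psi(-x)\ \ge\ \beta(1-e^{-x})-(\alpha+z)(e^x-1)=\big(\sqrt\beta-\sqrt{\alpha+z}\big)^2\ge L'.$$
So each of $\xi_{vt}-\xi_{vs}$ and $-\xi_{vs}$ exceeds $(1+\kappa)(dp-z)$ with probability at most $e^{-L'}$.

If $m\le L^4$, take a union bound over all $v$ and $t$. If $m>L^4$, then $a=0$, and only the variables $-\xi_{vs}$ matter. In both cases the total probability is at most $2L^4e^{-\varepsilon L/2}$. This proves exactness.

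For the eigenvalue count, write $A=W+(\rho X^{\rm gt}+bJ)-D$, where $D$ is block diagonal and $0\preceq D\preceq I$. The middle term has rank $m$, so
$$\lambda_{m+1}(A)\le\|W\|\le2\sqrt d+\delta(2\sqrt d+L)$$
for any fixed $\delta>0$, by Lemma 1. Restricting $A$ to the range of $P$ gives
$$\lambda_m(A)\ge(1-\kappa)dp-1-\|PWP\|\ge(1-3\eta)(1+\varepsilon)(2\sqrt d+L).$$
For small $\delta$ and $\eta$ the claim follows. ∎

## Appendix B. Proof of Theorem 2

Write $\Lambda=\log K$, so that $L\asymp\Lambda$. A statement holds w.h.p. if every subsequence has a further subsequence on which it does. We may therefore pass to subsequences freely.

### B.1 A Lower Bound for All Estimators

Let $\Gamma$ be the transposition $(1\,2)$. Let $\mathcal L$ be the law of $\Gamma^eR\,\Gamma^{e'}$, where $R$ is a uniform cyclic shift of $[m]$ and $e,e'$ are fair bits, all independent. Outliers are submatrices of samples from $\mathcal L$. This law has mean $J/m$ and is invariant under multiplication by $\Gamma$ on either side. It gives equal mass, at least $1/(2m)$, to the identity and to $\Gamma$.

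W.h.p., between $K/2$ and $3K$ objects meet $\{1,2\}$. Let $\mathcal T$ consist of the first $\lfloor K^{1/3}\rfloor$ of them. Take independent fair bits $z_i$ for $i\in\mathcal T$, and put $z_i=0$ otherwise. Reveal to the estimator the labels of every object $i$ after applying $\Gamma^{z_i}$. The prior is invariant under these swaps, so $z$ remains uniform given the revealed labels. Recovering $X^{\rm gt}$ now requires recovering $z$.

In the revealed coordinates, an observed block $(i,j)$ is a submatrix of a permutation with law $p\,\delta_{\Gamma^{z_i+z_j}}+(1-p)\mathcal L$. If $\mathcal S_j$ misses $\{1,2\}$, the law of the block does not depend on $z$. Otherwise its two possible laws, including the observation indicator, have Hellinger affinity at least $1-h$, where
$$h=p_{\rm obs}\big(\sqrt{p+q/2}-\sqrt{q/2}\big)^2,\qquad Kh\le\min\Big\{dp,\ \frac{dp^2}{2q}\Big\}\le\frac\Lambda{25}.$$
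The last step holds because $p\le p_{\rm loc}/50$ forces $dp\le\Lambda/25$ or $dp\le\frac2{25}\sqrt{dq\Lambda}$.

Since $|\mathcal T|^2h\to0$, the blocks inside $\mathcal T$ can be replaced by blocks independent of $z$ at a cost $o(1)$ in total variation. This leaves $|\mathcal T|$ independent binary testing problems. The error probability of each is at least a quarter of the squared affinity, hence at least $\frac14(1-h)^{6K}\ge K^{-1/4}$ for large $K$. All are solved correctly with probability at most $(1-K^{-1/4})^{|\mathcal T|}\to0$. This proves part (a). ∎

### B.2 Moving a Single Point

Let $p_{\rm set}$ be bounded away from $1$. By the central limit theorem, w.h.p.
$$K^{1/3}\le|n_1-n_2|\le\sqrt K\Lambda^{1/4}.$$
Name the elements $1,2$ as $s,t$ so that $n_s>n_t$. W.h.p., $Kp_{\rm set}+o(K)$ objects contain both, and each of the two occurs without the other in $K(1-p_{\rm set})+o(K)$ objects. Condition on such sets.

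Call $v\in C_s$ *movable* if its object does not contain $t$. Moving $v$ to $C_t$ produces another feasible matrix and changes the objective by
$$2D_v+2\lambda(n_s-n_t-1),\qquad D_v=\sum_{u\in C_t}A_{vu}-\sum_{u\in C_s}A_{vu}.\tag{7}$$
Assume $p\le(1-\varepsilon)p_{\rm loc}$. To prove failure, it suffices to find a movable $v$ with $D_v\ge0$.

Fix a set $\mathcal T$ of $\lfloor K/\Lambda^2\rfloor$ movable points. For $v\in\mathcal T$ write $D_v=Z_v-Z_v'$, where $Z'_v=\sum_{u\in\mathcal T}A_{vu}$. The variables $Z_v$ are independent of each other and of all the $Z'_v$.

*Case 1: $\alpha=o(\Lambda)$.* Then $\beta\le(1-\varepsilon+o(1))\Lambda$, and
$$\mathbb P(Z_v\ge0)\ge(1-\beta/K)^{n_s}\ge K^{-1+\varepsilon-o(1)}.$$
So w.h.p. some $v\in\mathcal T$ has $Z_v\ge0$. The first such $v$ has $Z_v'=0$ w.h.p., because $\mathbb EZ'_v\le\beta/\Lambda^2\to0$.

*Case 2: $\alpha\gtrsim\Lambda$.* Then $dp=O(\sqrt{\alpha\Lambda})$ and $\beta=O(\alpha)$. Also
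$$\mathbb ED_v=bn_t-(b+\rho)(n_s-1)=-dp+o(\sqrt{\alpha\Lambda}),\qquad\operatorname{Var}Z'_v=O(\alpha).$$
We show that, for some fixed $\delta>0$,
$$\mathbb P\big(Z_v-\mathbb EZ_v\ge dp+\delta\sqrt{\alpha\Lambda}\big)\ge K^{-1+\varepsilon/2}.\tag{8}$$
Then w.h.p. this event occurs for some $v\in\mathcal T$. Chebyshev's inequality for $Z'_v$ gives $D_v>0$ w.h.p. at the first such $v$.

The variable $Z_v$ is a sum over objects of independent terms in $\{-1,0,1\}$. Let $\Phi$ be the cumulant generating function of $Z_v-\mathbb EZ_v$. Summing the variances of the exponentially tilted terms gives $\Phi''\sim\Phi_0''$, uniformly for $0\le x=O(\sqrt{\Lambda/\alpha})$, with $\Phi_0$ as follows.

- If $b\to0$, then $\rho=O(b)$, and each term is nonzero with probability $o(1)$. Here $\Phi_0(x)=\alpha\psi(x)+\beta\psi(-x)$.
- If $b$ is bounded below, then $x\to0$ and $\rho\to0$. Here $\Phi_0(x)=d\nu x^2$, because the total variance is
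$$Kp_{\rm set}\cdot2b+2K(1-p_{\rm set})\,b(1-b)+o(K)=(2+o(1))\,d\nu.\tag{9}$$

Integration gives $\Phi'\sim\Phi_0'$ and $\Phi\sim\Phi_0$. On this range, $\alpha\le\Phi_0''=O(\alpha)$.

Let $x_0$ solve $\Phi_0'(x_0)=dp$, so that $x_0=O(\sqrt{\Lambda/\alpha})$. The quantity $x_0dp-\Phi_0(x_0)$ equals $(\sqrt\beta-\sqrt\alpha)^2$ in the first case and $dp^2/(4\nu)$ in the second. In both it is at most $(1-\varepsilon+o(1))\Lambda$.

Tilt the law at $x=x_0+3\delta\sqrt{\Lambda/\alpha}$. The tilted mean is $\Phi'(x)\ge dp+2\delta\sqrt{\alpha\Lambda}$, and the tilted variance is $O(\alpha)$. By Chebyshev's inequality and a change of measure, the probability in (8) is at least
$$\tfrac12\exp\big(\Phi(x)-x\Phi'(x)-x\delta\sqrt{\alpha\Lambda}\big)\ge K^{-1+\varepsilon-O(\delta)-o(1)}.$$
A small $\delta$ gives (8). This proves the first claim of part (b).

### B.3 Self-Avoiding Walks

In Sections B.3 and B.4 assume
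$$m\gg L,\qquad d\gg L^2,\qquad p=O(1/\sqrt d).\tag{10}$$
Then $p^\star\sim2/\sqrt d$. Split $A=A^{\rm true}+A^{\rm out}$ into correct blocks and outlier blocks. With $\chi$ as in Lemma 1, let
$$V_{ij}=\big(A^{\rm out}_{ij}-\chi_{ij}\,bJ\big)/\sqrt d\quad(i\ne j),\qquad V_{ii}=0.$$

Say that a bound holds *overwhelmingly* if, for every fixed $\tau$, it fails with probability $O(K^{-\tau})$. Implied constants may depend on $\tau$. Since $bN\sim d$, Lemma 1 shows that overwhelmingly
$$\|V\|\le2+o(1),\qquad\|A^{\rm true}-\mathbb EA^{\rm true}\|=o(\sqrt d).\tag{11}$$

All matrices below have order and entries at most $K^{O(1)}$. Suppose that a norm, a top eigenvalue or an entry obeys an overwhelming bound. By Fubini's theorem and Markov's inequality, the bound survives averaging the matrix over auxiliary randomness such as $\chi$, up to an error smaller than any fixed power of $1/K$.

Let $M_0=I$. For $k\ge1$, let $M_k$ have blocks
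$$(M_k)_{i_0i_k}=\sum V_{i_0i_1}V_{i_1i_2}\cdots V_{i_{k-1}i_k},$$
where the sum is over $i_1,\dots,i_{k-1}$ such that $i_0,\dots,i_k$ are distinct. This matrix is symmetric and has zero diagonal blocks.

**Lemma 4.** *Under (10), the following hold overwhelmingly for each fixed $k\ge1$.*

*(i) $\|VM_k-M_{k+1}-M_{k-1}\|=o(1)$ and $\|M_k-U_k(V)\|=o(1)$.*

*(ii) $\|M_k\|_\infty\lesssim\sqrt{L/N}+(L/\sqrt d)^k$. All row sums of all blocks of $M_k$ are $o(1)$.*

*(iii) Every entry of $M_k$ is at least $-O\big(\min\{\sqrt{L/N},\,d^{k/2}/N\}\big)$.*

*Proof.* See Appendix D.4. ∎

**Lemma 5.** *Fix $\ell\ge1$.*

*(i) There is a polynomial $f=1+\sum_{k=1}^\ell c_kU_k$, nonnegative on $[-2,2]$, with $c_1=\theta_\ell$ and all $c_k\ge0$.*

*(ii) For every $\theta>\theta_\ell$ there is a polynomial $h\in\operatorname{span}\{U_k:k>\ell\}$ with $x-h(x)<\theta$ on $[-2,2]$.*

*Proof.* See Appendix D.5. ∎

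### B.4 Construction of a Fractional Solution

**Proposition 1.** *Assume (10), and let $p_{\rm set}$ be equal to $1$ or bounded away from $1$. Fix $\ell\ge1$ and $\varepsilon\in(0,1)$, and suppose that $mL\ll K$ or $d^\ell\ll K^2$. If $p\le(1-\varepsilon)\theta_\ell/\sqrt d$, then MatchLift fails.*

*Proof.* Let $B$ be block diagonal with blocks $I-J/m$, so that $0\preceq B\preceq I$. With $f$ from Lemma 5(i), put
$$Y=(1-\varepsilon/2)\sum_{k=1}^\ell c_kM_k,\qquad X=J/m+B+BYB .$$

*Feasibility.* The diagonal blocks of $X$ are identities. By (11) and Lemma 4(i),
$$I+Y=\tfrac\varepsilon2I+(1-\tfrac\varepsilon2)f(V)+o(1)\succeq0.$$
Hence $X-J/m=(B-B^2)+B(I+Y)B\succeq0$. The bound on block row sums in Lemma 4(ii) gives $\|BYB-Y\|_\infty=o(1/m)$. Lemma 4(iii), the signs of the $c_k$ and the hypothesis give $Y\ge-o(1/m)$ entrywise. So $X\ge0$.

*The noise term.* We have $\|Y\|=O(1)$ and $\|I-B\|_F^2\le N/m$. Thus $\|BYB-Y\|_F=o(\sqrt N)$. By (11), $\|W-\sqrt d\,V\|_F\le o(\sqrt{Nd})+bN=o(\sqrt{Nd})$. Lemma 4(i) gives $\operatorname{tr}(VM_1)=N+o(N)$, and $\operatorname{tr}(VM_k)=o(N)$ for $k\ge2$. Therefore
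$$\langle W,BYB\rangle=\big((1-\varepsilon/2)\theta_\ell+o(1)\big)N\sqrt d .$$
Also $\langle W,B\rangle=0$. Both $|\langle W,J/m\rangle|$ and $|\langle W,X^{\rm gt}\rangle|$ are at most $N\|PWP\|$, which is $o(N\sqrt d)$ by Lemma 2.

*The other terms.* For $H=X-X^{\rm gt}$ we have $\rho\langle X^{\rm gt},H\rangle\ge-(1+\kappa)Ndp$. Moreover
$$\langle J,H\rangle=\mathbf 1^\top(B+BYB)\mathbf 1-\sum_s(n_s-N/m)^2$$
lies between $-O(NL)$ and $O(N)$, by (4). Hence (5) gives, uniformly for $0\le\lambda\le d^{1/4}$,
$$\langle A-\lambda J,H\rangle\ge\big(\varepsilon\theta_\ell/2-o(1)\big)N\sqrt d>0 .$$

If $p_{\rm set}=1$, then $\langle J,H\rangle=0$ and this holds for all $\lambda$. Otherwise fix a movable point $v$. The mean and standard deviation of $D_v$ are $O(\sqrt d)$. For $\lambda>d^{1/4}$ we have $\lambda(n_s-n_t-1)\gtrsim d^{1/4}K^{1/3}\gg\sqrt d$. So w.h.p. (7) is positive for all these $\lambda$. ∎

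### B.5 Completion of the Proof

Since $1/m\le q+p$,
$$\frac1{\sqrt d}\lesssim\sqrt{\frac mL}\,(p_{\rm loc}+p)\qquad\text{and}\qquad\frac1{\sqrt d}\lesssim\frac{\sqrt d}L\,p_{\rm loc}.\tag{12}$$
Suppose that $p=o(p^\star)$. If $m=O(L)$ or $d=O(L^2)$, then (12) gives $p^\star=O(p_{\rm loc}+p)$. So $p=o(p_{\rm loc})$, and Section B.2 applies. Otherwise we may assume $m\gg L$ and $d\gg L^2$. Then $p=o(1/\sqrt d)$, and Proposition 1 applies with $\ell=1$, because $d\le K$. ∎

## Appendix C. Proof of Theorem 3

*Failure.* Part (a) follows from Theorem 2(b). In part (b), Proposition 1 applies for every fixed $\ell$, and $\theta_\ell\to2$. In part (c) it applies for the given $\ell$.

*Success.* By Theorem 1 and Remark 1, we may assume $p\le2p^\star$. When we invoke Lemma 3 below, we have $p\ge p^\star/3$ and take $\eta$ small in terms of $\varepsilon$. Lemma 2 and Remark 1 then supply all its hypotheses except those on $\omega$, $E$ and $\gamma$.

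(a) Here $L\sim\Lambda$, and (12) gives $1/\sqrt d=o(p)$. If $b\to0$, then $\nu\sim q$ and $p^\star\le(1+o(1))p_{\rm loc}+o(p)$. So Theorem 1 applies.

If $b$ is bounded below, then $m$ is bounded, $d\asymp K$, $p\to0$, and $p^\star\le(\sqrt2+o(1))p_{\rm loc}$. As in (9), each of $\xi_{vt}-\xi_{v,s(v)}$ and $\xi_{v,s(v)}$ has variance at most $(2+o(1))d\nu$. There are $O(K)$ such variables. Bernstein's inequality gives $\gamma\le(2+\varepsilon)\sqrt{d\nu\Lambda}$ w.h.p. Lemma 3 applies with $E=0$ and $\omega=2\sqrt d+\eta g$.

(b) Here $p^\star\sim2/\sqrt d$, and Theorem 1 applies.

(c) Now (10) holds, and $p\ge1/\sqrt d\ge p^\star/3$. Take $\theta=(1+\varepsilon/2)\theta_\ell$ and $h=\sum_{k>\ell}c_k'U_k$ from Lemma 5(ii). By (11) and Lemma 4(i), overwhelmingly
$$V\preceq(\theta+o(1))I+\sum_{k>\ell}c'_kM_k .$$
The hypotheses on $m$ and $d$, together with Lemma 4(ii), give $\|M_k\|_\infty=o(1/K)$ for $k>\ell$. The average of $\sqrt d\,V$ over $\chi$ is $A^{\rm out}-\mathbb EA^{\rm out}$. Averaging and using (11), we obtain
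$$W\preceq(\theta+o(1))\sqrt d\,I+E,\qquad\|E\|_\infty=o(\sqrt d/K).$$
Finally, $a=0$ since $m>L^4$. Bernstein's inequality then gives $\gamma=O(\sqrt{\beta L}+L)=o(\sqrt d)$ w.h.p. Lemma 3 applies. ∎

## Appendix D. Proofs of Auxiliary Lemmas

We use the matrix Bernstein inequality [27] in the following form. Consider independent, centered, symmetric matrices of order at most $2e^L$ and norm at most $r$, whose variances sum to a matrix of norm at most $\sigma^2$. With probability at least $1-e^{-\tau L}$, their sum has norm at most $C_\tau(\sigma\sqrt L+rL)$.

### D.1 Proof of Lemma 1

The matrix $G-\mathbb EG$ is the average of $\tilde G$ over $\chi$. By Jensen's inequality, it suffices to bound $\mathbb E\operatorname{tr}\tilde G^{2k}$.

Expand the trace over closed walks on points. The *shape* of a walk is its sequence of objects, relabeled in order of first appearance. The expectation of a walk factorizes over pairs of objects. It vanishes if some pair is used exactly once. Call the other shapes *admissible*. For two entries belonging to the same pair, $\mathbb E\chi=1$ and $\mathbb E\chi^2=2$ give
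$$\mathbb E\,\tilde G_{uv}\tilde G_{u'v'}=\mathbb E\,G_{uv}G_{u'v'}.\tag{13}$$
For pairs used three or more times, we use $|\tilde G|\le G+2\mathbb EG$ entrywise.

Let $\Delta$ be the larger of $\bar d$ and the maximum row sum of $G$. Fix an admissible shape $\sigma$ with $r$ objects, in which $h$ steps lie on pairs used three or more times. After the substitutions above, sum inside the expectation over the points of the walk, from last to first. A step to a new object contributes at most $\Delta$. A step to an old object contributes at most $1$, because that object is already determined and blocks are substochastic. Each of the $h$ special steps costs a further factor $3$. Thus
$$\sum_{\text{walks of shape }\sigma}\Big|\mathbb E\prod_l\tilde G_{v_{l-1}v_l}\Big|\le N\,3^h\,\mathbb E\Delta^{r-1}.\tag{14}$$

A walk of length $2k$ uses at least $r-1$ pairs. If their multiplicities are $j_e\ge2$, then $r\le k+1$ and $h\le3\sum_e(j_e-2)\le6(k-r+1)$. Put $\Delta_k=(\mathbb E\Delta^k)^{1/k}$ and $y=\Delta_k/3^6$. Then
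$$\mathbb E\operatorname{tr}\tilde G^{2k}\le N\,3^{6k}\sum_\sigma y^{r(\sigma)-1}.$$

Let $\zeta$ equal $\sqrt3$ with probability $1/4$, and $-1/\sqrt3$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^j\ge1$ for all $j\ge2$. Let $\Xi$ be symmetric of order $n'$, with zero diagonal and independent copies of $\zeta$ above it. By [20, Lemma 2.2], which rests on [19], for $k\ge2$,
$$\mathbb E\operatorname{tr}\Xi^{2k}\le n'\big((2+\delta)\sqrt{n'}+C_\delta\sqrt k\big)^{2k}.$$
Take $n'=\lceil y\rceil+k$. Each admissible shape contributes at least $n'(n'-1)\cdots(n'-r+1)\ge n'y^{r-1}$ to the left side, and the other shapes contribute zero. Hence
$$\mathbb E\operatorname{tr}\tilde G^{2k}\le N\big((2+\delta)\sqrt{\Delta_k}+C'_\delta\sqrt k\big)^{2k}.$$

Each row sum of $G$ is a sum of independent Bernoulli variables. Bernstein's inequality and a union bound give $\Delta_k\le(1+\delta)\bar d+C_\delta(k+L)$. Take $k=\lceil(\tau+2)L/\delta\rceil$ with $\delta<1$. Markov's inequality, at the cost of a factor $e^\delta$ in the norm, proves the lemma after rescaling $\delta$. ∎

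### D.2 Proof of Lemma 2

By (2), $3g\ge\max\{2\sqrt d,\,2\sqrt{\alpha L},\,L\}$. The bound on $\|W\|$ follows from Lemma 1 with $\bar d=(1+\kappa)d$.

Let $\Psi$ have the normalized cluster indicators as columns, so that $\|PWP\|=\|\Psi^\top W\Psi\|$. Write $\Psi^\top A\Psi=\sum_eF_e$, with one term for each pair of objects. The $F_e$ are independent, symmetric and entrywise nonnegative, with row sums $O(1/K)$. The row sums of $\sum_e\mathbb EF_e$ are $O(d)$, so those of $\sum_e\mathbb EF_e^2$ are $O(d/K)$. Matrix Bernstein gives $\|PWP\|\lesssim\sqrt{dL/K}+L/K$, which suffices.

For $t\ne s(v)$, the variable $\xi_{vt}$ is a centered sum of independent Bernoulli variables of total mean at most $2\alpha$. There are at most $2e^{2L}$ pairs $(v,t)$.

- Suppose $m\le L^4$. Bernstein's inequality gives $\mathbb P(\xi_{vt}>\eta g)\le e^{-c_1\eta^2L}$ and $\mathbb P(\xi_{vt}>C_1g)\le e^{-4L}$, with absolute constants. So $a$ has at most $2KL^8e^{-c_1\eta^2L}$ nonzero entries in expectation. All its entries are at most $C_1g$, except with probability $2e^{-2L}$. Markov's inequality gives the bound on $\|a\|_2$.
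- Suppose $m>L^4$ and $d\le L^3$. Then $\alpha\le1/L$. Bennett's inequality gives $\mathbb P(\xi_{vt}>\eta g)\le\exp\big(-\frac{\eta L}6\log(1+\frac{\eta L^2}6)\big)\le e^{-4L}$.
- Suppose $m>L^4$ and $d>L^3$. Bernstein's inequality gives $\mathbb P(\xi_{vt}>\eta g)\le\exp(-c_1\eta^2\min\{m,\sqrt d\})\le e^{-4L}$.

In the last two cases a union bound gives $a=0$. ∎

### D.3 Proof of Lemma 3

Let $X\ne X^{\rm gt}$ be feasible, and put $H=X-X^{\rm gt}$. The entries of $X$ lie in $[0,1]$. So $H\le0$ inside clusters and $H\ge0$ between them. Define
$$h_{vt}=\frac1{n_t}\sum_{u\in C_t}H_{vu},\qquad\delta_v=-h_{v,s(v)},\qquad T_0=\sum_v\delta_v,\qquad T_1=\sum_v\sum_{t\ne s(v)}h_{vt}.$$
Then $T:=T_0+T_1>0$, and $\sum_{u,v}|H_{uv}|\le2KT$. A bar will denote an average over a cluster.

*Consequences of feasibility.* The matrix $Y=QHQ=QXQ$ is positive semidefinite, with
$$Y_{vv}=2\delta_v-\bar\delta_{s(v)},\qquad\operatorname{tr}Y=T_0.\tag{15}$$
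Let $w_v=1/n_{s(v)}$ and $X'=X-J/m\succeq0$. Since $(X^{\rm gt}-J/m)w=0$, the vector $r=Hw$ equals $X'w$. Its entries are $r_v=\sum_th_{vt}$. Put $R=Kw^\top X'w\ge0$. By (4), $|R-(T_1-T_0)|\le2\kappa T$. Therefore
$$T\le3(T_0+R),\qquad\langle J,H\rangle=\sum_{v,t}n_th_{vt}\ge K(R-3\kappa T).\tag{16}$$

*The noise term.* Let $\bar\xi_{st}$ be the average of $\xi_{vt}$ over $v\in C_s$. From $H=Y+PH+HP-PHP$ we get
$$\langle W,H\rangle=\langle W,Y\rangle+2\sum_{v,t}\xi_{vt}h_{vt}-\sum_{v,t}\bar\xi_{s(v),t}\,h_{vt}.\tag{17}$$
By (6), $|\bar\xi_{st}|\le2\|PWP\|\le\eta g$ and $\bar a_s\le\|a\|_2/\sqrt{n_s}\le2\eta g$. Hence $\bar\gamma_s\le3\eta g$, and the last sum in (17) is at most $\eta gT$ in absolute value.

Since $\|QEQ\|_\infty\le4\|E\|_\infty$,
$$\langle W,Y\rangle\le\omega T_0+\langle QEQ,H\rangle\le\omega T_0+8\eta gT.$$

For the middle sum, use $\xi_{vt}\le a_v+\eta g$ for $t\ne s(v)$, and $\sum_{t\ne s(v)}h_{vt}=r_v+\delta_v$. This gives
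$$\sum_{v,t}\xi_{vt}h_{vt}\le\eta gT_1+\sum_v\gamma_v\delta_v+a^\top r .$$
By (15),
$$2\sum_v\gamma_v\delta_v=\sum_v\gamma_vY_{vv}+\sum_v\bar\gamma_{s(v)}\delta_v\le(\gamma+3\eta g)T_0 .$$
The Cauchy–Schwarz inequality for the form $X'$, with $QX'Q=Y$, gives
$$a^\top r=(Pa)^\top r+(Qa)^\top X'w\le2\eta gT+\sqrt{a^\top Ya}\,\sqrt{R/K}\le2\eta gT+\eta g\sqrt{T_0R}.$$
Substituting into (17) and using (16),
$$\langle W,H\rangle\le(\omega+\gamma)T_0+16\eta gT+2\eta g\sqrt{T_0R}\le(\omega+\gamma)T_0+49\eta g(T_0+R).$$

*Conclusion.* We have $\rho\langle X^{\rm gt},H\rangle\le-(1-\kappa)dp\,T_0$. By (5) and (16),
$$\langle A-\lambda J,H\rangle\le\big[\omega+\gamma+49\eta g+9\kappa\mu K-(1-\kappa)dp\big]T_0+\big[49\eta g-(1-9\kappa)\mu K\big]R .$$
The first bracket is at most $-\eta\,dp$, and the second is negative. Since $T_0+R\ge T/3>0$, the objective at $X$ is strictly smaller than at $X^{\rm gt}$. ∎

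### D.4 Proof of Lemma 4

Color the objects independently and uniformly with the colors $0,\dots,k$. Let $\Pi_t$ be the coordinate projection onto the objects of color $t$. Then
$$M_k=(k+1)^{k+1}\,\mathbb E_{\rm col}\big[\Pi_0V\Pi_1V\cdots V\Pi_k\big].\tag{18}$$
By the averaging principle in Section B.3, it suffices to bound the colored products.

*Entries.* Fix a coloring and a vector $x$. Put $x_k=\Pi_kx$ and $x_{t-1}=\Pi_{t-1}Vx_t$. By (11), $\|x_t\|_2\lesssim\|x\|_2$. The vector $x_t$ is independent of the blocks between colors $t-1$ and $t$, so we may condition on it. For a point $v$ in an object $i$ of color $t-1$,
$$\sqrt d\;x_{t-1}(v)=\sum_j(y_j-\mathbb Ey_j)-\sum_j(\chi_{ij}-1)\mathbb Ey_j,\qquad y_j=\sum_{u\text{ in object }j}A^{\rm out}_{vu}\,x_t(u).$$
Each $y_j$ is zero or a single entry of $x_t$, and $\sum_j\mathbb Ey_j^2=b\|x_t\|_2^2$. Apply the one-sided Bernstein inequality to the first sum and Hoeffding's inequality to the second. Since $b/d\sim1/N$, we obtain, for positive and negative parts separately,
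$$\|x_{t-1}^\pm\|_\infty\lesssim\sqrt{L/N}\,\|x\|_2+(L/\sqrt d)\,\|x_t^\pm\|_\infty .$$
Iteration gives
$$\|x_0^\pm\|_\infty\lesssim\sqrt{L/N}\,\|x\|_2+(L/\sqrt d)^k\|x^\pm\|_\infty.$$
A coordinate vector $x$ yields the first bounds in (ii) and (iii). If $x$ is the indicator of an object, then $\|x\|_2\le\sqrt m$. So the block row sums are $O(\sqrt{L/K}+L/\sqrt d)=o(1)$.

For the second bound in (iii), expand each factor $V$ in the definition of $M_k$. The term containing only $A^{\rm out}$ is nonnegative. Every other term is bounded entrywise in absolute value by $d^{-k/2}F(2bJ)F'$. Here $F$ and $F'$ are products of $k-1$ matrices in total, each symmetric and nonnegative with row sums $O(d)$. The entries of this bound are $O(b\,d^{k/2-1})=O(d^{k/2}/N)$.

*The recurrence.* The product $VM_k$ is a sum over walks $i,i_0,\dots,i_k$ with $i_0,\dots,i_k$ distinct. Walks in which $i$ is also distinct give $M_{k+1}$. As in (18), walks with $i=i_t$, for $1\le t\le k$, give
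$$(k+1)^{k+1}\,\mathbb E_{\rm col}\big[G_t\,\Pi_tV\Pi_{t+1}\cdots V\Pi_k\big],\tag{19}$$
where $G_t$ is the block-diagonal part of $\Pi_tV\Pi_0V\Pi_1\cdots V\Pi_t$.

Let $t=1$. At an object $i$ of color $1$, the block of $G_1$ is $\sum_j\mathbf 1\{j\text{ has color }0\}V_{ij}V_{ji}$. Over the colors and the blocks jointly, these summands are independent and positive semidefinite, with norm at most $9/d$. By (13), $\mathbb EV_{ij}V_{ji}=(b|\mathcal S_j|/d)I$ for $j\ne i$. Matrix Bernstein gives $\|G_1-\Pi_1/(k+1)\|=o(1)$. So (19) equals $M_{k-1}+o(1)$ in operator norm.

Let $t\ge2$, and put $l=\lceil L\rceil$. The trace of $(G_tG_t^\top)^l$ is a sum over closed walks made of $2l$ loops through one object of color $t$. Each loop visits the colors $0,\dots,t-1$, alternately in this order and in reverse. A shape is specified by one partition of the $2l$ loops for each of these $t$ colors. Since $d\gg L$, we have $\mathbb E\Delta^{r-1}\le(2d)^{r-1}$ for $r-1\le2lt$. So (14) gives
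$$\mathbb E\operatorname{tr}(G_tG_t^\top)^l\le N(9/d)^{l(t+1)}\sum_{\sigma\text{ admissible}}(2d)^{r(\sigma)-1}.$$

To bound the sum, let $n'=\lceil2d\rceil+2l$ and $\Upsilon=y^\top\Xi_1\cdots\Xi_{t-1}y'$. Here the vectors $y,y'\in\mathbb R^{n'}$ and the square matrices $\Xi_1,\dots,\Xi_{t-1}$ have independent entries distributed as $\zeta$. The expansion of $\mathbb E\Upsilon^{2l}$ runs over the same shapes. Each admissible shape contributes at least $(2d)^{r-1}$, and the others contribute zero.

Now apply Hoeffding's inequality in $y$, and the standard bound $\mathbb E\|\Xi_j\|^{2l}\le(Cn')^l$ for $l\le n'$. This gives $\mathbb E\Upsilon^{2l}\le(Cl\,d^t)^l$. Therefore
$$\mathbb E\operatorname{tr}(G_tG_t^\top)^l\le N(Cl/d)^l.$$
So $\|G_t\|\lesssim\sqrt{L/d}$ overwhelmingly, and (19) has norm $o(1)$.

This proves the first claim of (i). The second follows by induction from $M_0=I$ and $M_1=V$. ∎

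### D.5 Proof of Lemma 5

Unmarked integrals are with respect to the semicircle law on $[-2,2]$, for which the $U_j$ are orthonormal. For even $\ell$, the zeros of $\Omega_\ell$ are the nodes of Gauss quadrature. For odd $\ell$ we have $\Omega_\ell(-2)=0$, and they are the nodes of Gauss–Radau quadrature. In both cases the nodes lie in $[-2,2]$, the weights are positive, and the rule is exact up to degree $\ell+1$ [28].

Consequently, every $f\ge0$ on $[-2,2]$ of degree at most $\ell$ satisfies
$$\int xf\le\theta_\ell\int f.\tag{20}$$
Equality holds if $f$ vanishes at all nodes other than $\theta_\ell$.

(i) Write $\theta_\ell=2\cos\phi$ and $R_r=\sum_{j\le r}\sin((j+1)\phi)U_j$. By the Christoffel–Darboux formula, $(x-\theta_\ell)R_r$ is proportional to $U_{r+1}(x)U_r(\theta_\ell)-U_r(x)U_{r+1}(\theta_\ell)$. For $r=\lceil\ell/2\rceil$ this is a multiple of $\Omega_\ell$. So $R_{\lceil\ell/2\rceil}$ vanishes at all the other nodes.

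If $\ell=2k$, then $\phi=\pi/(k+2)$. Take $f=R_k\cdot R_k$.

If $\ell=2k+1$, then a sign check gives $\pi/(k+3)<\phi<\pi/(k+2)$. Put
$$e_j=\sin((j+1)\phi)+(-1)^{k-j}\,\frac{j+1}{k+2}\,\sin((k+2)\phi),\qquad F=\sum_{j=0}^ke_jU_j .$$
Since $\sin(y)/y$ decreases on $(0,\pi)$, we have $e_j\ge0$ for $0\le j\le k$. Also $e_{-1}=e_{k+1}=0$, and $e_{k+2}=0$ because $\Omega_\ell(\theta_\ell)=0$. The three-term recurrence gives
$$(x+2)F=\sum_{j=0}^{k+1}(e_{j-1}+2e_j+e_{j+1})U_j=(2+\theta_\ell)R_{k+1}.$$
Take $f=R_{k+1}\cdot F$, which is a positive multiple of $(x+2)F^2$.

In both cases $f$ is nonzero, is nonnegative on $[-2,2]$, and attains equality in (20). It is a product of two nonnegative combinations of the $U_j$. It is therefore such a combination itself, because $U_iU_j=U_{|i-j|}+U_{|i-j|+2}+\dots+U_{i+j}$. Normalize so that $\int f=1$. Then $c_1=\int xf=\theta_\ell$.

(ii) Suppose that no such $h$ exists. In $C[-2,2]$, the affine space $x+\operatorname{span}\{U_k:k>\ell\}$ is then disjoint from the open convex set $\{u:\max u<\theta\}$. The Hahn–Banach theorem gives a probability measure that annihilates every $U_k$ with $k>\ell$ and has mean at least $\theta$. Comparing moments shows that its density with respect to the semicircle law is a polynomial of degree at most $\ell$. This contradicts (20). ∎
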